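# Dynamic Choice Over Menus Can Require Infinitely Many Cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker rents up to two tools that share a Poisson stream of opportunities. The shares depend on a hidden binary state. Francetich (2014) shows that two belief cutoffs are optimal when arrivals reveal the state and the two rents are equal and sum to less than the arrival rate. I allow for inconclusive arrivals and unequal rents. If total rent exceeds the arrival rate by any sufficiently small fraction, there is an open set of primitives, with unequal rents, on a residual subset of which no strategy with finitely many cutoffs is optimal at all priors. If total rent does not exceed the arrival rate, two cutoffs are optimal for all interior shares and all discount rates. The arrival rate is therefore the exact threshold at which the cutoff theorem starts to fail.

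Keywords: Poisson bandits, correlated arms, inconclusive news, cutoff strategies

JEL Classification Numbers: C61, D83

## 1 Introduction

Consider a law firm that can retain a litigator, a tax specialist, both, or neither. Each incoming case calls for exactly one of the two, and the firm sees a case only if the right lawyer is on retainer. The firm knows how often cases come in, but not whether its market leans more or less toward litigation. Both kinds of case occur in both kinds of market, so no single case settles the question.

This is the problem of Francetich (2014) with two changes. In that paper each state produces cases of one kind only, and the two experts, or tools, cost the same. Provided that the full menu pays for itself, it is optimal to rent one tool at low beliefs, both at intermediate beliefs, and the other at high beliefs. The paper mentions both changes. It expects interior shares to slow learning without adding much insight, and it regards unequal costs as a feasible extension. It places the serious obstacle in the dimension of the belief space.

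I show that an obstacle is already present with two tools and a scalar belief. When the full menu falls short of paying for itself, by however small a fraction, the optimal choice can alternate infinitely often between one tool and both as the belief increases (Theorem 1). This happens for topologically generic primitives in an open set, where the tool that goes in and out of the menu is rented only for its information. I also show that the shortfall is essential. Whenever the full menu at least breaks even, two cutoffs are optimal (Theorem 2).

The closest results concern conclusive news. Francetich (2015) covers high costs. Francetich (2018) relates the problem to the planner's problem of Klein and Rady (2011), and treats inconclusive news through an example. I am not aware of an earlier general cutoff theorem for the inconclusive problem, or of an instance of it that needs unboundedly many cutoffs.

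Several ingredients come from elsewhere. The power functions that describe payoffs under a single tool are those of Keller and Rady (2010). A kink at the stopping boundary under bad news appears in Keller and Rady (2015). Cornfeld, Lehrer and Solan (2024, Example 3) use incommensurable log-likelihood steps, ordered so as to remain in a continuation region, to show that the value of a sequential test need not be piecewise linear. I use such chains of steps as well. In their example the optimal rule still has two thresholds, whereas here the chains break up the rule itself.

Section 2 sets out the model, and Section 3 derives the Bellman equation. Section 4 presents the two theorems. Section 5 concludes, and the appendix contains the proofs.

## 2 Framework

There are two tools, $x_0$ and $x_1$, and two states, $L$ and $H$. Opportunities arrive at rate $\lambda$. Each one independently suits $x_0$ with probability $\omega_L$ or $\omega_H$, according to the state, and suits $x_1$ otherwise. Throughout, $0<\omega_L<\omega_H<1$. Tool $x_i$ thus has arrival rate $a_i$ in state $L$ and $b_i$ in state $H$, where
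$$a_0=\lambda\omega_L,\qquad b_0=\lambda\omega_H,\qquad a_1=\lambda-a_0,\qquad b_1=\lambda-b_0 .$$
Put $\Delta:=b_0-a_0=a_1-b_1$ and $\rho_i:=b_i/a_i$, so that $\rho_1<1<\rho_0$.

At each instant, given her past observations, the decision maker (DM) chooses the fraction of time $u_i\in[0,1]$ for which $x_i$ is in her menu. She pays rent $c_iu_i$, where $c_i>0$. She observes arrivals for $x_i$ at $u_i$ times its arrival rate, and each is worth 1. The discount rate is $\delta>0$.

The full menu earns $\lambda-c_0-c_1$ in either state. Francetich (2014) studies the boundary case $(\omega_L,\omega_H)=(0,1)$ with $c_0=c_1<\lambda/2$.

A strategy is *optimal* if it is optimal at every prior. It has *finitely many cutoffs* if beliefs can be partitioned into finitely many intervals, possibly singletons, on each of which $(u_0,u_1)$ is constant.

## 3 Bayesian Updating and the Bellman Equation

Let $\pi$ be the probability of $H$, and work with the odds $z=\pi/(1-\pi)$. An arrival for $x_i$ multiplies the posterior odds $Z_t$ by $\rho_i$. Between arrivals,
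$$\dot Z_t=\Delta(u_1-u_0)Z_t .$$
In particular, beliefs do not drift under the full menu.

Let $V_L$ and $V_H$ be the expected discounted payoffs of a strategy in the two states, and define $V(z):=\sup\,(V_L+zV_H)$. The average value is $\delta(1-\pi)V(z)$. Since $Z_t/z$ is the likelihood ratio of the two states,
$$V_L+zV_H=\mathbb E_L\int_0^\infty e^{-\delta t}\sum_i u_i\,g_i(Z_t)\,dt,\qquad g_i(z):=a_i-c_i+(b_i-c_i)z .$$
In state $L$, the generator of $Z$ is $u_0A_0+u_1A_1$, where
$$A_0f(z):=a_0[f(\rho_0z)-f(z)]-\Delta zf'(z),\qquad A_1f(z):=a_1[f(\rho_1z)-f(z)]+\Delta zf'(z).$$
Derivatives of convex functions are taken from the right. The operators $A_i$ commute, vanish on affine functions, and are nonnegative on convex functions.

The net benefit of renting $x_i$, including the value of information, is
$$\varphi_i:=g_i+A_iV .$$

**Lemma 1.** *The function $V$ is convex and Lipschitz in $z$, and continuous in the primitives. It satisfies*
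$$\delta V=\varphi_0^++\varphi_1^+ . \tag{1}$$
*The payoff $V_L+zV_H$ of any strategy falls short of $V(z)$ by*
$$\mathbb E_L\int_0^\infty e^{-\delta t}\sum_i(\varphi_i^+-u_i\varphi_i)(Z_t)\,dt . \tag{2}$$
*An optimal Markov strategy exists.*

Thus $x_i$ must be rented where $\varphi_i>0$ and left out where $\varphi_i<0$. Each sign change of $\varphi_i$ calls for a cutoff.

## 4 Optimal Strategies

### 4.1 Infinitely many cutoffs

Suppose that $x_1$ loses money in both states but is much more informative than $x_0$. A very pessimistic DM rents nothing. Just above the odds $z^*$ at which she gives up, she may rent $x_1$ alone, and $V$ then has a kink at $z^*$.

Where she rents both tools, the derivative terms in (1) cancel:
$$(\delta+\lambda)V(z)=g_0(z)+g_1(z)+a_0V(\rho_0z)+a_1V(\rho_1z). \tag{3}$$
This equation copies the kink to points of the form $z^*\rho_1^{-m}\rho_0^{-n}$. At each copy $\varphi_1$ jumps upward, so a given copy cannot come arbitrarily close to the upper end of the interval on which both tools are rented. Yet when $m$ and $n$ are large, a small change in the shares carries the copy from one side of that interval to the other. The proof shows that these two facts are incompatible with any local bound on the number of cutoffs.

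**Theorem 1.** *There is an $\varepsilon>0$ with the following property. Fix $\lambda>0$ and $C\in(\lambda,(1+\varepsilon)\lambda)$. There is a nonempty open set $\Theta$ of primitives $(\omega_L,\omega_H,\delta,c_0)$, with $c_1=C-c_0$, such that:*

1. *For every $k$, the function $\varphi_1$ changes sign at least $k$ times for all primitives in an open and dense subset of $\Theta$.*
2. *For all primitives in a dense $G_\delta$ subset of $\Theta$, it changes sign infinitely often, and no strategy with finitely many cutoffs is optimal.*

*These sign changes occur where $\varphi_0>0$, so the optimal menu alternates between $\{x_0,x_1\}$ and $\{x_0\}$.*

### 4.2 Two cutoffs

For $0\le l\le r\le\infty$, the *cutoff strategy* $(l,r)$ rents $x_1$ alone if $z<l$, both tools if $l\le z\le r$, and $x_0$ alone if $z>r$.

When $c_0+c_1\le\lambda$, some tool at least breaks even at every belief, and giving up is never necessary. Cutoffs that satisfy value matching and smooth pasting can then be found. With inconclusive news, (3) links the candidate value at many beliefs, so I verify optimality by a comparison argument for the derivatives of the net benefits.

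**Theorem 2.** *If $c_0+c_1\le\lambda$, then for all $0<\omega_L<\omega_H<1$ and all $\delta>0$, some cutoff strategy $(l,r)$ is optimal.*

## 5 Conclusion

The two-cutoff form of the solution in Francetich (2014) survives inconclusive news and unequal rents whenever $c_0+c_1\le\lambda$. If that bound is raised by any fixed percentage, even the finiteness of the number of cutoffs is lost.

Theorem 1 concerns exact optimality, and it does not say that simple strategies lose much. Its genericity is topological, and I do not know whether the primitives with infinitely many cutoffs have positive Lebesgue measure. Its examples have very unequal rents. Whether equal rents above $\lambda/2$ can produce infinitely many cutoffs remains open.

## References

Cornfeld, Y., Lehrer, E. and Solan, E. (2024). Choosing a consultant in a dynamic investment problem. arXiv:2404.19507.

Francetich, A. (2014). Dynamic choice over menus. Working paper, Bocconi University.

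Francetich, A. (2015). Managing multiple research projects. IGIER Working Paper 516.

Francetich, A. (2018). Efficient multi-agent experimentation and multi-choice bandits. *Economics Bulletin* 38(4).

Keller, G. and Rady, S. (2010). Strategic experimentation with Poisson bandits. *Theoretical Economics* 5:275–311.

Keller, G. and Rady, S. (2015). Breakdowns. *Theoretical Economics* 10:175–202.

Klein, N. and Rady, S. (2011). Negatively correlated bandits. *Review of Economic Studies* 78:693–732.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

## A Proofs

I repeatedly use the following fact (Rockafellar, 1970, Theorem 24.5).

**(F)** If finite convex functions $f_n$ converge pointwise to a finite $f$ on $(0,\infty)$ and $z_n\to z>0$, then the one-sided derivatives of $f_n$ at $z_n$ are bounded, and their limit points lie in $[f'(z-),f'(z+)]$.

**Proof of Lemma 1.** The function $V$ is a supremum of affine functions with bounded coefficients. For a fixed strategy, changing the arrival rates changes the law of the observations on $[0,T]$, in total variation, by at most $T$ times the sum of the absolute changes. Payoffs after $T$ are uniformly small for large $T$. Hence $V$ is continuous in the primitives.

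Suppose $V$ is differentiable at $z$. Dynamic programming over $[0,t]$ gives
$$0=\sup_{\bar u\in[0,1]^2}t\Big(\sum_i\bar u_i\varphi_i(z)-\delta V(z)\Big)+o(t),$$
where $\bar u$ is the average control along the path without arrivals. This is (1) at $z$, and right-continuity extends it to all $z$.

Dynkin's formula applies to $V$, because the drift of $Z$ is zero at almost every time at which $Z$ lies in the countable set of kinks. Also, $e^{-\delta t}\mathbb E_LV(Z_t)\to0$, since $\mathbb E_LZ_t=z$. Together with (1), this gives (2).

Finally, rent nothing where $V=0$, and elsewhere rent $x_i$ exactly when $\varphi_i\ge0$. Both $\varphi_i$ are right-continuous, $\varphi_0$ jumps only downward, and $\varphi_1$ only upward. So the set on which beliefs drift down is open, and the set on which they drift up contains a right neighborhood of each of its points. A path leaving either set reaches a point where $V=0$ or both tools are rented, and rests there. The strategy is therefore well defined, and its loss (2) is zero. $\square$

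### A.1 Infinitely many cutoffs

Write $z^*:=\max\{z\ge0:V(z)=0\}$. Call the primitives *regular* if there are $\hat z>0$ and $0<\alpha<\alpha'$ such that:

- **(R1)** $g_0(0)<0<g_0(\alpha)$ and $c_1>a_1$;
- **(R2)** $V(\hat z)>0$ and $g_0(\hat z)+a_0V(\rho_0\hat z)<0$;
- **(R3)** $\alpha'/\alpha>\rho_0/\rho_1$, $\ z^*/\rho_1\in(\alpha,\alpha')$, and both one-sided limits of $\varphi_1$ are bounded below by a positive constant on $[\alpha,\alpha']$.

Under (R1), both tools lose money in state $L$, and $x_1$ also loses money in $H$. Thus
$$g_0^+(z)/\delta\le V(z)\le(b_0-c_0)z/\delta . \tag{4}$$
In particular, $V(0)=0$, $V$ is nondecreasing, and $z^*$ is well defined.

**Lemma A1.** *Under (R1) and (R2), we have $z^*>0$ and $\Delta z^*V'(z^*)\ge-g_1(0)>0$, and $z^*$ is continuous in the primitives. Conditions (R1)–(R3), with fixed $\hat z,\alpha,\alpha'$, define an open set of primitives.*

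*Proof.* On $(z^*,\hat z]$ we have $\varphi_0(z)\le g_0(z)+a_0V(\rho_0z)<0$. By (1), $\varphi_1=\delta V>0$ there, so
$$\Delta zV'(z)\ge-g_1(z)\ge-g_1(0).$$
Since $V'$ is bounded, the first two claims follow.

Conditions (R1) and (R2) are open by Lemma 1. The point $z^*$ is upper semicontinuous because $V(z)>0$ is an open condition. It is lower semicontinuous because
$$V(z)\ge \frac{-g_1(0)}{\Delta\hat z}\,(z-z^*)^+ .$$
Openness of (R3) now follows from (F) and compactness. $\square$

For primitives $\theta$, let $S(\theta)$ be the supremum of the $k$ for which there are points $\alpha<\zeta_0<\dots<\zeta_k$ with $(-1)^i\varphi_1(\zeta_i)>0$. By right-continuity, the $\zeta_i$ can be taken to be points of differentiability of $V$. By (F), strict signs at such points persist under small changes of $\theta$. Hence $S$ is lower semicontinuous.

**Lemma A2.** *Fix $\lambda$ and $c_0+c_1$. Let $\Theta$ be an open set of primitives $(\omega_L,\omega_H,\delta,c_0)$ that are regular with common $\hat z,\alpha,\alpha'$. Then $S$ is unbounded on every nonempty open subset of $\Theta$.*

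*Proof.* Suppose $S$ is bounded on such a subset. It attains a maximum $\bar S$ there, and by lower semicontinuity it equals $\bar S$ on some closed ball $\mathcal B$.

Define
$$\bar z(\theta):=\inf\{z\ge\alpha:\varphi_1(z)<0\}\ \ge\alpha' .$$
By (4), the convex function $V-g_0/\delta$ is bounded, hence nonincreasing. So $A_1V$ is bounded above, while $g_1(z)\to-\infty$. It follows that $\bar z$ is finite and $\bar S\ge1$. Persistence of strict signs makes $\bar z$ upper semicontinuous.

*Step 1: copies of the kink.* Let $J(z):=z[V'(z+)-V'(z-)]\ge0$. On $(\alpha,\bar z)$ we have $\varphi_0\ge g_0>0$ and $\varphi_1\ge0$. Thus (3) holds there, and
$$(\delta+\lambda)J(z)=a_0J(\rho_0z)+a_1J(\rho_1z). \tag{5}$$
For integers $m\ge1$ and $n\ge0$, put $z_{m,n}:=z^*\rho_1^{-m}\rho_0^{-n}$. Let $p:=\min(a_0,a_1)/(\delta+\lambda)$. I claim that
$$z_{m,n}\in(\alpha,\bar z)\quad\Longrightarrow\quad J(z_{m,n})\ge p^{m+n}J(z^*).$$
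For $(m,n)=(1,0)$, this follows from (5). Otherwise, by (5) and induction on $m+n$, it suffices that $z_{m,n-1}$ (with $n\ge1$) or $z_{m-1,n}$ (with $m\ge2$) lie in $(\alpha,\bar z)$.

If $m=1$ or $n=0$, the relevant point lies between $z_{m,n}$ and $z_{1,0}\in(\alpha,\alpha')$. If $m\ge2$ and $n\ge1$, the two points lie on opposite sides of $z_{m,n}$, and their ratio is $\rho_0/\rho_1<\bar z/\alpha$. So one of them is in the interval, and the claim holds.

*Step 2: each copy keeps its distance from $\bar z$.* The function $\varphi_1$ is the sum of the nondecreasing function $\Delta zV'(z)$ and a $K$-Lipschitz function, with $K$ uniform on $\mathcal B$. If $z_{m,n}\in(\alpha,\bar z)$, then $\varphi_1(z_{m,n}-)\ge0$, so
$$\varphi_1(z)\ge\Delta J(z_{m,n})-K(z-z_{m,n})\qquad\text{for } z\ge z_{m,n}.$$
By Step 1 and Lemma A1, there is an $e_{m,n}>0$, uniform on $\mathcal B$, such that
$$z_{m,n}\in(\alpha,\bar z)\ \Longrightarrow\ \varphi_1>0\text{ on }[z_{m,n},z_{m,n}+e_{m,n})\ \text{ and }\ \bar z\ge z_{m,n}+e_{m,n}. \tag{6}$$

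*Step 3: no copy crosses $\bar z$.* Let $E_{m,n}:=\{\theta\in\mathcal B:z_{m,n}(\theta)<\bar z(\theta)\}$. I show that this set is both closed and open in $\mathcal B$. Points with $z_{m,n}<\alpha'$ are interior to it, so consider a point $\theta$ with $z_{m,n}(\theta)\ge\alpha'$.

If $\theta$ is a limit of points of $E_{m,n}$, then (6) and upper semicontinuity give $\bar z(\theta)\ge z_{m,n}(\theta)+e_{m,n}$. So the set is closed.

If $\theta\in E_{m,n}$, use (6) to pick a point of differentiability $\zeta_0\in(z_{m,n},\bar z)$ with $\varphi_1(\zeta_0)>0$. In any alternating sequence, $\zeta_1\ge\bar z$. Hence our $\zeta_0$ starts an alternating sequence $\zeta_0<\dots<\zeta_{\bar S}$ of points of differentiability. For $\theta'\in\mathcal B$ near $\theta$, these signs persist and $z_{m,n}(\theta')<\zeta_0$.

If $\bar z(\theta')<\zeta_0$, we could put two more points in front of the sequence: a point of $(\alpha,\alpha')$, followed by a point below $\zeta_0$ where $\varphi_1<0$. That would give $S(\theta')\ge\bar S+2$. Therefore $\bar z(\theta')\ge\zeta_0$, and $\theta'\in E_{m,n}$. So the set is open.

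Since $\mathcal B$ is connected, each $E_{m,n}$ is empty or equal to $\mathcal B$.

*Step 4: some copy does cross.* The ratio $\log(1/\rho_1)/\log\rho_0$ is a nonconstant analytic function of $(\omega_L,\omega_H)$. Choose $\theta,\theta'\in\mathcal B$ and positive integers $m,n$ such that this ratio is below $n/m$ at $\theta$ and above $n/m$ at $\theta'$. As the integer $t$ grows, $z_{tm,tn}(\theta)\to0$ and $z_{tm,tn}(\theta')\to\infty$. For large $t$, the set $E_{tm,tn}$ contains $\theta$ but not $\theta'$, which contradicts Step 3. $\square$

It remains to find regular primitives. For a large number $M$, put
$$q:=1/M,\qquad \Lambda:=\log M,\qquad D:=M+2\Lambda,\qquad\beta:=1-5q .$$

**Lemma A3.** *Fix a sufficiently large $M$. For all sufficiently large $\lambda$, the following primitives are regular:*
$$a_1=1,\quad b_1=q,\quad \delta=1/D,\quad c_0=\lambda-1+1/\lambda,\quad c_1=1+\beta/\lambda .$$

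*Proof.* Here $\Delta=1-q$ and $\rho_1=q$, and $\rho_0\to1$ as $\lambda\to\infty$. Rescale by $y:=\lambda\Delta z$ and $v_\lambda(y):=\lambda V(z)$, and multiply $g_i$ and $\varphi_i$ by $\lambda$. This changes neither the operators $A_i$ nor the regularity conditions. The rescaled flow payoffs are
$$g_0(y)=\Big(1-\frac1{\lambda\Delta}\Big)y-1,\qquad g_1(y)=-\beta-\Big(1+\frac{\beta}{\lambda\Delta}\Big)y .$$
The functions $v_\lambda$ are convex, vanish at 0, and have slopes in $[0,D]$. By compactness, it suffices to prove that regularity holds eventually along any sequence $\lambda\to\infty$ on which $v_\lambda$ converges locally uniformly to some $v$.

By convexity,
$$0\le A_0v_\lambda(y)\le\Delta y\,[v_\lambda'(\rho_0y)-v_\lambda'(y)].$$
By (F), this tends to zero wherever $v$ is differentiable. So at those points (1) gives
$$\delta v=(y-1)^++\psi^+,\qquad \psi(y):=-\beta-y+v(qy)-v(y)+\Delta yv'(y).$$
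Moreover, $D(y-1)^+\le v\le Dy$ by (4). The function $h(y):=v(y)/y$ is nondecreasing and satisfies, almost everywhere,
$$\Delta y^2h'(y)\le\beta+\min(y,1)+\delta v(y)+qv(y)-v(qy), \tag{7}$$
with equality where $\delta v>(y-1)^+$. In Steps 1–3, the constants in $O(\cdot)$ are absolute.

*Step 1: $v(2q)>0$.* The right side of (7) is at most $1+4y$, and $h(M)\ge D-2$. Integrating up to $M$ gives
$$D-h(y)\le2+\frac{1/y+8\Lambda}{\Delta}\qquad(q\le y\le M). \tag{8}$$
Hence $h(2q)\ge M/2-O(\Lambda)>0$.

*Step 2: $\delta v(M)>M-1$.* On $[1,M]$, inequality (7) gives
$$\Delta h'(y)\le \frac2{y^2}+\frac1y+\frac{q\,[D-h(qy)]}{y}.$$
By (8), the integral of the last term over $[1,M]$ is at most $q[2\Lambda+(M+8\Lambda^2)/\Delta]=O(1)$. Therefore
$$v(1)=h(1)\ge D-\Lambda-O(1)=M+\Lambda-O(1).$$
The function $v-D(y-1)$ is nonnegative and nonincreasing. Suppose it vanishes at $M$. Then it vanishes on $[M,\infty)$, and for $y>M$,
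$$0\ge\psi(y)=-\beta-y+v(qy)-D(qy-1).$$
Letting $y\downarrow M$ gives $v(1)\le M+\beta$, a contradiction for large $M$.

Consequently, there is an $\alpha'>M$ such that $\delta v>(y-1)^+$ on a neighborhood of $[1,\alpha']$. On that neighborhood $\psi=\delta v-(y-1)^+>0$, and this equation shows that $v$ is continuously differentiable there.

*Step 3: $y^*:=\max\{y:v(y)=0\}$ exceeds $q$.* Suppose $y^*\le q$. On $(y^*,1)$ we have $\psi>0$, so $Dy\ge\Delta yv'\ge\beta$. Thus $y^*\ge\beta\delta\ge q/2$. It follows that $v(qy)=0$ for $y\le1/2$, and that $v(qy)\le qD-\beta=O(q\Lambda)$ for $y\le1$.

Equality holds in (7) on $(q,1)$. Since $v(qy)\le qv(y)$, it first gives $h(y)\ge\beta(M-1/y)$ on that interval. Substituting this bound back into (7),
$$\Delta h(1)\ge\int_q^1\Big[\frac\beta{y^2}+\frac1y+(\delta+q)\beta\,\frac{M-1/y}{y}\Big]dy-O(q\Lambda)=M+3\Lambda-O(1).$$
For large $M$, this contradicts $h(1)\le D=M+2\Lambda$. So $q<y^*<2q$.

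*Step 4: return to finite $\lambda$.* Now fix $M$. Let $y_\lambda^*$ be the largest zero of $v_\lambda$. By Step 1, eventually $y^*_\lambda<2q$. Convexity and $\varphi_1\le\delta v_\lambda$ give
$$a_0v_\lambda(\rho_0y_\lambda^*)\le\Delta\rho_0y_\lambda^*\,v_\lambda'(\rho_0y_\lambda^*)\le-g_1(\rho_0y^*_\lambda)+(1+\delta)v_\lambda(\rho_0y^*_\lambda)\le\beta+2q+o(1).$$
This also holds trivially if $y_\lambda^*=0$. Hence
$$g_0(y^*_\lambda)+a_0v_\lambda(\rho_0y_\lambda^*)\le-q+o(1)<0,$$
and (R2) holds at a point slightly above $y_\lambda^*$.

Choose $\alpha>1$ with $\alpha<My^*$ and $\alpha M<\alpha'$. Eventually (R1) holds and $\alpha'/\alpha>\rho_0/\rho_1$. Lemma A1 gives $v_\lambda(y)\ge\beta(y-y_\lambda^*)^+/(2q)$, so $y_\lambda^*\to y^*$. Thus $y_\lambda^*/q\in(\alpha,\alpha')$ eventually. Finally, by Step 2 and (F), both one-sided limits of $\varphi_1$ converge uniformly on $[\alpha,\alpha']$ to the positive continuous function $\psi$. This proves (R3). $\square$

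**Proof of Theorem 1.** In Lemma A3,
$$\frac{c_0+c_1}{\lambda}=1+\frac{1+\beta}{\lambda^2},$$
which takes every value in some interval $(1,1+\varepsilon)$. Multiplying $\lambda,\delta,c_0,c_1$ by a common constant changes only the unit of time. So regular primitives exist for each pair $(\lambda,C)$ in the statement.

By Lemma A1, they have an open neighborhood $\Theta$ to which Lemma A2 applies. Each set $\{S\ge k\}$ is open and dense in $\Theta$. By Baire's theorem, $\{S=\infty\}$ is a dense $G_\delta$. All sign changes counted by $S$ lie above $\alpha$, where $\varphi_0\ge g_0>0$.

Suppose $S=\infty$, and take a strategy with finitely many cutoffs. One of its intervals contains an open interval on which $\varphi_1>0$ and another on which $\varphi_1<0$. Since $u_1$ is the same on both, $\varphi_1^+-u_1\varphi_1>0$ on at least one of them. From a prior in that open interval, the belief remains there for a positive time, so the loss (2) is positive. $\square$

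### A.2 Two cutoffs

Assume $c_0+c_1\le\lambda$. Until the last part of the proof of Theorem 2, also assume $a_0<c_0<b_0$ and $b_1<c_1<a_1$. We can then write
$$g_0(z)=G(z-z_0),\qquad g_1(z)=B(z_1-z),$$
with $G,B,z_0,z_1>0$. Since $g_0+g_1=(\lambda-c_0-c_1)(1+z)$, we have $G\ge B$ and $z_0\le z_1$.

Let $\mu>1$ and $\nu>0$ be the unique positive solutions of
$$\Delta\mu-b_0(1-\rho_0^{-\mu})=\delta,\qquad \Delta\nu-b_1(1-\rho_1^{\nu})=\delta .$$
In Lemmas A4–A6 and in the verification that follows them, $V$ denotes a *candidate* value function and $\varphi_i:=g_i+A_iV$.

**Lemma A4.** *There are cutoffs $0<l\le z_0\le z_1\le r<\infty$ whose payoff $V=V_L+zV_H$ is convex and satisfies $V'=V_H$ and $\varphi_0(l)=\varphi_1(r)=0$. The function $W:=V_H$ is locally Lipschitz, with values in $[-B/\delta,G/\delta]$.*

*Proof.* Fix $0<l\le r<\infty$. Extend any continuous function $W$ on $[l,r]$ by
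$$W(z)=\begin{cases}-\frac B\delta+\big(W(l)+\frac B\delta\big)(z/l)^{\nu},&z<l,\\[2pt] \frac G\delta-\big(\frac G\delta-W(r)\big)(z/r)^{-\mu},&z>r.\end{cases}$$
Consider the equation
$$(\delta+\lambda)W(z)=G-B+b_0W(\rho_0z)+b_1W(\rho_1z),\qquad z\in[l,r]. \tag{9}$$
It defines a contraction with modulus $\lambda/(\delta+\lambda)$. The contraction preserves the class of nondecreasing functions with values in $[-B/\delta,G/\delta]$ and Lipschitz constant at most $\max(\mu,\nu)(G+B)/\delta$ in $\log z$. Its fixed point $W$ is therefore in this class. By compactness and uniqueness, $W$ depends continuously on $(l,r)$. By Dynkin's formula, $W$ is the payoff of the strategy $(l,r)$ in state $H$.

Define the convex function $V(z):=g_1(0)/\delta+\int_0^zW$. Almost everywhere,
$$\varphi_0'=G+b_0[W(\rho_0z)-W]-\Delta zW',\qquad \varphi_1'=-B+b_1[W(\rho_1z)-W]+\Delta zW'. \tag{10}$$
Thus $\delta W$ equals $\varphi_1'$, $\varphi_0'+\varphi_1'$ and $\varphi_0'$ on the three regions, respectively. Integrating from $0$ and using continuity,
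$$\begin{aligned}\delta V&=\varphi_1&&\text{on }(0,l],\\ \delta V&=\varphi_0+\varphi_1-\varphi_0(l)&&\text{on }[l,r],\\ \delta V&=\varphi_0+\varphi_1(r)-\varphi_0(l)&&\text{on }[r,\infty).\end{aligned} \tag{11}$$

Now let $l\le z_0$ and $r\ge z_1$ vary. We have
$$0\le A_0V(l)\le\Delta l\,(G+B)/\delta . \tag{12}$$
So $\varphi_0(l)\ge0$ when $l=z_0$, and $\varphi_0(l)<0$ for small $l$, uniformly in $r$. Likewise, $\varphi_1(r)\ge0$ when $r=z_1$. By (9), $W\le G/\delta-B/(\delta+\lambda)$ on $(0,r]$. Hence (11) gives
$$\varphi_1(r)\le\varphi_0(l)+\delta V(r)-g_0(r)\le\varphi_0(l)+g_1(0)-g_0(0)-\frac{\delta Br}{\delta+\lambda},$$
which is negative for large $r$, uniformly in $l$.

The Poincaré–Miranda theorem says that two continuous functions on a rectangle have a common zero if each has opposite weak signs on its own pair of opposite sides. It yields $(l,r)$ with $\varphi_0(l)=\varphi_1(r)=0$. For this pair, (11) and Dynkin's formula identify $V$ as the payoff of the strategy. $\square$

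Fix these cutoffs. Three consequences will be used.

- We have $V>0$. The flow payoff of the strategy is nonnegative, and it is positive in the outer regions, which are reached with positive probability.
- On $(0,l]$, the function $V-g_1/\delta$ is a nonnegative multiple of $z^{1+\nu}$. On $[r,\infty)$, the function $V-g_0/\delta$ is a nonnegative multiple of $z^{1-\mu}$. Hence, for some $K_0,K_1\ge0$,
$$\varphi_0=g_0+K_0z^{1+\nu}\ \text{ on }(0,l/\rho_0],\qquad \varphi_1=g_1+K_1z^{1-\mu}\ \text{ on }[r/\rho_1,\infty). \tag{13}$$
- By (9) and (10), $\varphi_0'+\varphi_1'-\delta W$ extends to a locally Lipschitz function that vanishes on $[l,r]$. It equals $\varphi_0'$ below $l$ and $\varphi_1'$ above $r$. So these two derivatives are locally Lipschitz there, up to the cutoffs, and
$$\varphi_0'(l-)=\varphi_1'(r+)=0 . \tag{14}$$

Let $\chi_0:=\mathbf 1_{z>l}$ and $\chi_1:=\mathbf 1_{z<r}$, and define the locally Lipschitz functions
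$$\Psi_0:=\varphi_0-(1-\chi_1)\varphi_1,\qquad \Psi_1:=\varphi_1-(1-\chi_0)\varphi_0 .$$
By (11),
$$\Psi_0+\Psi_1=\delta V,\qquad \delta V-\varphi_1=\chi_0\Psi_0,\qquad \delta V-\varphi_0=\chi_1\Psi_1 .$$
Apply $A_0$ to the second identity. Since the operators commute, $(\delta-A_1)\varphi_0-A_0(\chi_0\Psi_0)=\delta g_0$. Applying $A_1$ to the third gives the symmetric equation. Thus, almost everywhere,
$$\mathcal L\Psi_0=\delta g_0\ \text{ on }(0,r),\qquad \mathcal L\Psi_1=\delta g_1\ \text{ on }(l,\infty),$$
where
$$\mathcal Lf:=(\delta+a_0\chi_0+a_1\chi_1)f-\Delta(\chi_1-\chi_0)zf'-\sum_ia_i\,(\chi_if)(\rho_iz).$$
The derivative term is absent on $(l,r)$.

For a constant $\kappa$, let $\mathcal Df:=zf'-\kappa f$, and put $P:=\mathcal D\Psi_0$ and $N:=-\mathcal D\Psi_1$. Since $\Psi_0(l)=\Psi_1(r)=0$, differentiation gives
$$\mathcal LP=\delta\,\mathcal Dg_0\ \text{ on }(0,r),\qquad \mathcal LN=-\delta\,\mathcal Dg_1\ \text{ on }(l,\infty),\qquad P-N=\delta\,\mathcal DV. \tag{15}$$
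Given $s\in[l,r]$, let $F:=P$ below $s$ and $F:=N$ above $s$. Then $\mathcal LF=\delta\sigma$, where
$$\sigma(z):=\begin{cases}\mathcal Dg_0(z)+a_0\mathbf 1_{\rho_0z>s}\,(\mathcal DV)(\rho_0z),&z<s,\\ -\mathcal Dg_1(z)-a_1\mathbf 1_{\rho_1z<s}\,(\mathcal DV)(\rho_1z),&z>s.\end{cases}$$
The next lemma uses the negative-part argument familiar from Kato's inequality. Write $f^-:=\max(-f,0)$.

**Lemma A5.** *Let $1-\mu<\kappa\le1$. Suppose that*

(i) *$\mathcal Dg_0(l/\rho_0)\ge0$, and $\mathcal Dg_1\le0$ on $[r,\infty)$;*

(ii) *$\delta\sigma(z)\ge a_1(\mathcal Dg_0)^-(\rho_1z)$ for $z>l/\rho_0$.*

*Then $F\ge0$ almost everywhere on $(l/\rho_0,\infty)$.*

*Proof.* By (13), $F\ge\mathcal Dg_0$ on $(0,l/\rho_0]$, and $F\ge-\mathcal Dg_1\ge0$ on $[r/\rho_1,\infty)$. Let $\tilde F:=F\,\mathbf 1_{z>l/\rho_0}$. By (ii), $\mathcal L\tilde F\ge0$ above $l/\rho_0$.

Put $f:=\tilde F^-$. Where $f>0$, we have $\mathcal Lf\le-\mathcal L\tilde F\le0$. At almost every point where $f=0$, only the nonpositive shifted terms of $\mathcal Lf$ remain. So $\mathcal Lf\le0$ almost everywhere.

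The function $f$ is bounded and supported in $[l/\rho_0,r/\rho_1]$. It is Lipschitz on $(l/\rho_0,l)$ and on $(r,r/\rho_1)$. By (i), (14) and $\varphi_0(l)=\varphi_1(r)=0$, it vanishes at both ends of each of these intervals.

Integrate $\mathcal Lf$ against $dz/z$. The derivative term contributes zero, and the terms in $a_i$ cancel because $dz/z$ is invariant under scaling. This leaves $\delta\int f\,dz/z\le0$, so $f=0$ almost everywhere. $\square$

The choice of $\kappa$ is delicate when $W(r)<0$. The following estimates cover that case.

**Lemma A6.** *Suppose $W(r)<0$. Let $k:=\delta/\Delta$, $\gamma:=B/(G+B)$ and $j:=-rW(r)/V(r)>0$. Then*
$$k>2,\qquad \delta|W(r)|\le G/3,\qquad j<\mu-1,\qquad 1+j\le\min\Big\{\gamma k,\frac{k+2}4\Big\}.$$

*Proof.* Let $Q(\cdot):=\delta\,\mathbb E_H\int_0^\infty e^{-\delta t}\mathbf 1\{Z_t\in\cdot\}\,dt$ for the cutoff strategy started at $r$. Let $Q_+$ and $Q_0$ be the masses of $(r,\infty)$ and $[l,r]$. Since $1/Z$ is a martingale in state $H$,
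$$I:=\int(1-r/z)^+dQ=\int(r/z-1)^+dQ .$$

Put $w:=\delta W(r)<0$ and $U:=V-g_0/\delta$. The power form of $U$ on $[r,\infty)$ gives $\delta U(r)/r=(G-w)/(\mu-1)$. Since $z_0\le z_1\le r$, the flow payoff of the strategy exceeds $g_0(z)$ by at most $(G+B)(r-z)^+$. The corresponding occupation measure in state $L$ is $(r/z)\,dQ$, and $g_0$ has mean $g_0(r)$ under it. Therefore
$$\frac{G-w}{\mu-1}\le(G+B)I. \tag{16}$$

The belief enters $(r,\infty)$ only through an arrival for $x_0$ at some $z\in[l,r]$, which occurs at rate $b_0$. Let $\xi:=r/(\rho_0z)\in[1/\rho_0,1)$, and let $\tau$ be the duration of the excursion above $r$. Measure time from the start of the excursion. Until $\tau$, both $e^{-\delta t}(r/Z_t)^\mu$ and $1-r/Z_t$ are bounded martingales. Hence
$$\delta\,\mathbb E_H\int_0^\tau e^{-\delta t}dt=1-\xi^\mu,\qquad \delta\,\mathbb E_H\int_0^\tau e^{-\delta t}(1-r/Z_t)\,dt=1-\xi .$$
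Summing over excursions,
$$Q_+=\frac{b_0}\delta\int_{[l,r]}(1-\xi^\mu)^+dQ,\qquad I=\frac{b_0}\delta\int_{[l,r]}(1-\xi)^+dQ .$$
The ratio $(1-\xi^\mu)/(1-\xi)$ is increasing in $\xi$, and it equals $\mu-k>0$ at $\xi=1/\rho_0$. Also, $b_0(1-\xi)\le\Delta$. So $Q_+\ge(\mu-k)I$ and $Q_0\ge kI$.

The flow payoffs in state $H$ are $-B$, $G-B$ and $G$ on the three regions. Using (16),
$$B+w=(G+B)Q_++GQ_0\ge(\mu-\gamma k)(G+B)I\ge\frac{\mu-\gamma k}{\mu-1}\,(G-w). \tag{17}$$
Since $B+w<G-w$, we get $\gamma k>1$. As $\gamma\le1/2$, this gives $k>2$. Since $\mu>k$, the fraction in (17) exceeds $1/2$. Hence $G-|w|\ge(G+|w|)/2$, that is, $|w|\le G/3$.

Next, $V(r)\ge U(r)$ gives
$$j\le(\mu-1)\Big(1-\frac G{G-w}\Big)<\mu-1 .$$
Rearranging (17) gives $(\mu-1)G/(G-w)\ge(1-\gamma)(2\mu-1-\gamma k)$. Therefore
$$1+j\le(1-\gamma)(1+\gamma k)-(1-2\gamma)\mu\le(1-\gamma)(1+\gamma k)-(1-2\gamma)k .$$
The last expression equals $\gamma k+(1-\gamma)[1-(1-\gamma)k]$, which is at most $\gamma k$. It also equals $\gamma(1-\gamma)k+\tfrac12+(1-2\gamma)(\tfrac12-k)$, which is at most $(k+2)/4$. $\square$

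**Proof of Theorem 2.** By convexity, $\varphi_1\ge g_1\ge0$ below $l$, and $\varphi_0\ge g_0\ge0$ above $r$. It suffices to show:

- **(a)** $\varphi_0\le0$ on $(0,l]$ and $\varphi_0\ge0$ on $[l,r]$;
- **(b)** $\varphi_1\ge0$ on $[l,r]$ and $\varphi_1\le0$ on $[r,\infty)$.

Indeed, the candidate then solves (1) by (11), and Dynkin's formula shows that no strategy earns more.

By (13), $\varphi_0$ is increasing on $(0,l/\rho_0]$. So (a) follows if $P\ge0$ on $(l/\rho_0,r)$ for some $\kappa$, since then $z^{-\kappa}\varphi_0$ is nondecreasing there. Similarly, (b) follows if $N\ge0$ on $(l,\infty)$ for some $\kappa$.

*Case 1: $V_H(r)\ge0$ and $V_L(l)\ge0$.* There is an $s\in[l,r]$ at which both state payoffs are nonnegative. If $V_H(l)\ge0$, take $s=l$. Otherwise take a zero of $V_H$, where $V_L=V>0$.

Let $\kappa:=sV_H(s)/V(s)\in[0,1]$. By convexity, $V_H=V'$ is nondecreasing and $V_L=V-zV'$ is nonincreasing. Hence
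$$\mathcal DV=(1-\kappa)zV_H-\kappa V_L$$
is nonpositive below $s$ and nonnegative above $s$. Also, $\mathcal Dg_0\ge0\ge\mathcal Dg_1$ everywhere. So Lemma A5 applies. By (15), $F=\min(P,N)$, and both (a) and (b) follow.

*Case 2: $V_H(r)=W(r)<0$.* Take $s=r$, and use the notation of Lemma A6. I first find a $\kappa\le0$ to which Lemma A5 applies.

If $\delta\ge b_0/3$, take $\kappa=0$. Then $\mathcal Dg_0=Gz$ and $\mathcal Dg_1=-Bz$. Below $r$, we have $\sigma(z)\ge z[G+b_0W(r)]\ge0$ by Lemma A6. Above $r$, we have $\sigma(z)\ge Bz$, since $W<0$ on $(0,r]$. So (i) and (ii) hold.

If $\delta<b_0/3$, take $\kappa=-j>1-\mu$. From $\varphi_0(l)=0$ and (12), we get $z_0/l\le(k+2)/k$. Moreover,
$$1-\frac1{\rho_0}=\frac\Delta{b_0}<\frac1{3k}\le\frac1{k+3},$$
so $\rho_0\le(k+3)/(k+2)$. Since $j\le(k-2)/4$, every $z\ge l/\rho_0$ satisfies
$$\frac{z_0}z\le\frac{k+3}k\le\frac{k+2}{k-2}\cdot\frac{k-1}k\le\Big(1+\frac1j\Big)\Big(1-\frac1k\Big).$$
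As $\mathcal Dg_0=G[(1+j)z-jz_0]$, this is the first inequality in
$$\delta\,\mathcal Dg_0(z)\ \ge\ \Delta(1+j)Gz\ \ge\ a_1(\mathcal Dg_0)^-(\rho_1z)\qquad(z\ge l/\rho_0). \tag{18}$$
The second follows from $a_1(\mathcal Dg_0)(\rho_1z)=a_1\mathcal Dg_0(z)-\Delta(1+j)Gz$. On $[r,\infty)$, we have $-\mathcal Dg_1=Bz-jg_1\ge Bz$. So (i) holds.

On $[r,\infty)$, the function $\mathcal DV$ is increasing, by the power form of $V$ and $j<\mu-1$. It vanishes at $r$. Thus $\sigma\ge\mathcal Dg_0$ below $r$, and (18) gives (ii) there.

For $y<r$, convexity gives $V(y)\le V(r)+|W(y)|(r-y)$. Also, $jV(r)=r|W(r)|\le r|W(y)|$. Hence
$$\mathcal DV(y)\le(1+j)\,|W(y)|\,(r-y)\le(1+j)\frac B\delta(r-y).$$
For $z>r$ we have $a_1(r-\rho_1z)\le\Delta z$, so
$$\delta\sigma(z)\ge\delta Bz-\Delta(1+j)Bz\ge\Delta(1+j)Gz .$$
The last step uses $1+j\le\gamma k$. By (18), condition (ii) holds above $r$ as well.

In both subcases, Lemma A5 gives $P\ge0$ on $(l/\rho_0,r)$, and (a) follows. Moreover, $z\varphi_0'\ge\kappa\varphi_0\ge0$ on $(l/\rho_0,l)$. So $\varphi_0$ is nondecreasing on all of $(0,l)$.

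To obtain (b), use (15) again, now with $\kappa=0$. Below $l$, we have $N=z\varphi_0'-\delta zW\ge0$. Above $l$, we have $\mathcal LN=\delta Bz\ge0$. By (13) and (14), $N\ge0$ on $[r/\rho_1,\infty)$ and $N(r+)=0$. As in Lemma A5, $\mathcal L(N^-)\le0$ almost everywhere, and integration against $dz/z$ gives $N^-=0$. This proves (b).

*Case 3: $V_L(l)<0$.* Exchange the names of the tools and those of the states. The candidate becomes $zV(1/z)$, with cutoffs $(1/r,1/l)$, and it has the properties in Lemma A4 for the relabeled problem. That problem falls under Case 2.

*The remaining rents.* Now drop the assumption that $a_0<c_0<b_0$ and $b_1<c_1<a_1$, and let $V$ again be the true value.

If $c_0\ge b_0$, then $c_1\le b_1$. If $c_1\ge a_1$, then $c_0\le a_0$. In these cases, and when both $c_0\le a_0$ and $c_1\le b_1$, one nonempty menu is best in both states. Renting it forever is a cutoff strategy with $l,r\in\{0,\infty\}$.

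Up to relabeling, the only case left is $a_0<c_0<b_0$ and $c_1\le b_1$. Here $\varphi_1\ge g_1>0$ on $(0,\infty)$, so it is optimal to rent $x_1$ at all times. Among strategies that do so, $c_1$ only shifts payoffs by a constant. We may thus take $c_1=b_1$, in which case $c_0+c_1<\lambda$.

Apply the result already proved to a sequence of rents $c_1\downarrow b_1$, along which the lower cutoffs converge to some $l\in[0,z_0]$. By Lemma 1, (F) and right-continuity, the limit problem has $\varphi_0\le0$ for $z<l$ and $\varphi_0\ge0$ for $z\ge l$. By (2), the cutoff strategy $(l,\infty)$ is optimal. $\square$
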